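\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Relaying Permutations along Syntax Trees\\ and Phase Transitions in a Boltzmann Model of Word Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The words of a phrase are nearly always spoken in one or two contiguous blocks. We ask whether the cost of articulation alone can keep phrases together. Turcu and Papadimitriou modeled the frequencies of the six orders of subject, verb and object by a Boltzmann distribution, whose energy is the cost of locking and unlocking the leaves of a syntax tree in the brain. We analyze such a distribution on all $n!$ leaf orders of an arbitrary binary tree, assuming that the cost for one word to unlock the next is their distance in the tree. For every phrase and every inverse temperature $\beta>0$, we determine the expected number of blocks up to a factor independent of the size and shape of the tree, with exponential tail bounds. The answer is given by a doubly stochastic matrix scaling. With unit edge costs, two sharp transitions follow. For $\beta>\ln2$, every phrase of every tree has $O(1)$ blocks in expectation. The worst case over trees with at most $n$ leaves becomes $\Theta(\log n)$ at $\beta=\ln2$, then $\Theta(n^{2-2\beta/\ln2})$ for $\frac12\ln2<\beta<\ln2$, and $\Theta(n)$ for $\beta<\frac12\ln2$. The expected energy per word is bounded over all trees exactly when $\beta>\frac12\ln2$. For any restricted family of trees, the first transition occurs at the exponential growth rate of the family.
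\end{abstract}

\section{Introduction}

In the English sentence ``a dog that was chasing cats came in'', the words of the subject are spoken without interruption. In ``a dog came in that was chasing cats'', they form two blocks. A phrase could in principle be cut into as many blocks as it has words, but in dependency treebanks more than two are rare \cite{KN}. This regularity matters for the theory of grammar. The number of blocks corresponds to the fan-out of the grammar needed to generate the structure \cite{Kuhlmann}, and a bound on it is a standard way to formalize the thesis that natural languages are \emph{mildly context-sensitive} \cite{Joshi}.

It is debated whether such regularities must be stipulated by the grammar or follow from the cost of processing. The best studied cost is the distance between related words in the spoken string \cite{Ferrer,GCF}, although comparisons with treebanks indicate that this cost alone does not account for the rarity of crossing dependencies \cite{YHF}.

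Turcu and Papadimitriou \cite{TP} proposed a cost located in the brain. In the Assembly Calculus \cite{AC}, a syntax tree is a tree of neuronal assemblies, and they showed how its leaves can be made to fire in a chosen order by \emph{lock} and \emph{unlock} operations. Weighting each order by a Boltzmann factor, they recovered the prevalence of the orders SVO and SOV on the tree with three leaves. For larger trees they studied how to schedule a given order and how to find a cheapest one, but not the Boltzmann distribution itself. Later work has simulated the learning of basic word order in a related brain model \cite{MP}. For a long sentence it is not clear what the Boltzmann principle predicts: a binary tree has only $2^{n-1}$ orders that keep all phrases intact, and they compete against nearly $n!$ others.

Here we answer this question when \emph{unlock signals are relayed along the edges of the tree}. Theorem~1 gives the number of blocks of any phrase of any binary tree, up to constant factors, in terms of the solution of an explicit convex problem. Theorem~2 deduces the phase diagram for unit edge costs. Phrases stay together at low temperature, and large phrases of balanced trees fall apart beyond an exact critical point. This happens strictly before the energy per word diverges.

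Mathematically, the model is a traveling salesman path at positive temperature in a tree metric. The closest work we know is that of Fyodorov and Muirhead \cite{FM}. They study permutations of a lattice box weighted by total displacement, represent the partition function by a Gaussian field, and find the order of the mean displacement as $\beta\to0$. Continuum versions of our scaling equation appear in their one-dimensional analysis and in mean-field treatments of tours and permutations \cite{DLM,Mukherjee}. In those regimes each point interacts almost equally with many others, and the estimates concern averages over the whole system. We need an estimate for each individual edge, at fixed temperature, on a tree with no symmetry. The transitions known for random stirring on trees \cite{Hammond} and for random grammars \cite{DeGiuli} concern different models and different observables.

\section{The Model}

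A \emph{syntax tree} $T$ is a rooted tree with root $R$ and $n\ge2$ leaves, in which every internal node has two children. The leaves are the words. The \emph{phrase} of a node $v\ne R$ is the set of leaves in its subtree. An \emph{order} is a list $\sigma=(\sigma_1,\dots,\sigma_n)$ of all the leaves. We write $B_v(\sigma)$ for the number of \emph{blocks} of $v$, that is, of maximal runs of consecutive entries of $\sigma$ belonging to its phrase.

We use the primitives of \cite{TP} with the following schedule. A wave of excitation descends from the root, and each leaf is locked by its parent. When the wave has ended, the root unlocks $\sigma_1$. Each word then unlocks the next, one word per time step. If all locks cost the same per time step, the total cost of activating and locking does not depend on $\sigma$. Only the sum of the unlock costs matters, as in the traveling salesman instance of \cite[Section 5]{TP}.

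\paragraph{Relay Costs} In \cite{TP} the unlock costs are free parameters, one for each ordered pair of leaves. The merge operations that build a new sentence, however, create strong two-way connections only between parents and children \cite{AC}. Our modeling assumption is that an unlock signal travels along these connections. Each edge $e$ has a cost $\lambda_e>0$, and $d(x,y)$ is the total cost of the path from $x$ to $y$. At inverse temperature $\beta>0$, the energy and the probability of an order are
\begin{equation}\label{eq:model}
E(\sigma)=d(R,\sigma_1)+\sum_{i=2}^n d(\sigma_{i-1},\sigma_i),
\qquad \Pr[\sigma]\propto e^{-\beta E(\sigma)}.
\end{equation}
We speak of \emph{unit costs} when all $\lambda_e=1$. No order is forbidden.

\paragraph{Three Words} Take unit costs on the tree in which Verb and Object are siblings. The energies are $6$ for SVO and SOV, $7$ for VOS and OVS, and $8$ for VSO and OSV. Thus the two subject-first orders are the most likely, as in \cite{TP}.

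\section{A Matrix Scaling Predicts the Fragmentation of Every Phrase}

Let $G(x,y)=e^{-\beta d(x,y)}$, where $x$ and $y$ range over \emph{all} nodes of $T$, internal nodes included. Lemma~1 below shows that there is a unique positive vector $m$ with
\begin{equation}\label{eq:scaling}
m_x=\sum_y \frac{G(x,y)}{m_y}\qquad\text{for every node }x.
\end{equation}
Equivalently, $G(x,y)/(m_xm_y)$ is the doubly stochastic scaling of $G$ \cite{Sinkhorn}. Let $A_v$ be the set of nodes in the subtree of $v$, including $v$. The mass that the scaled matrix sends out of this set is
\begin{equation}\label{eq:flow}
\Phi_v=\sum_{x\in A_v}\ \sum_{y\notin A_v}\frac{G(x,y)}{m_xm_y}.
\end{equation}

\paragraph{Theorem 1:} \emph{Consider the distribution \eqref{eq:model} on any syntax tree, with any positive edge costs and any $\beta>0$. Let $v\neq R$, and let $e$ be the edge from $v$ to its parent. There is a constant $C$, depending only on the number $\beta\lambda_e$, such that:}
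\begin{enumerate}
\item $(1+\Phi_v)/C\ \le\ \E B_v\ \le\ C(1+\Phi_v)$.
\item \emph{For every $t\ge0$, each of the events $B_v\ge C(1+\Phi_v)+t$ and $B_v\le(1+\Phi_v)/C-t$ has probability at most $e^{-\beta\lambda_et}$.}
\end{enumerate}

The theorem replaces a sum over $n!$ orders by $2n-1$ equations, and it will be enough to solve these up to constant factors. We prove it in Section~\ref{sec:field}. In Section~\ref{sec:thresholds} we solve the equations and obtain, among other results, Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Inverse temperature & Blocks of a phrase of $2^h$ words & Energy per word\\
\midrule
$\beta>\ln2$ & $\Theta(1)$ & $\Theta(1)$\\
$\beta=\ln2$ & $\Theta(h+1)$ & $\Theta(1)$\\
$\frac12\ln2<\beta<\ln2$ & $\Theta\big(2^{h(2-2\beta/\ln2)}\big)$ & $\Theta(1)$\\
$\beta=\frac12\ln2$ & $\Theta\big(2^h(H-h)/H\big)$ & $\Theta(H)$\\
$0<\beta<\frac12\ln2$ & $\Theta(2^h)$ & $\Theta(H)$\\
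\bottomrule
\end{tabular}
\caption{\small Expected values on the complete binary tree with $2^H$ leaves and unit costs, for $0\le h<H$. The constants depend only on $\beta$.}
\label{tab}
\end{table}

\section{A Local-Time Argument}\label{sec:field}

We first rewrite the sum over orders as an integral over a positive field $s$, with one coordinate for each node. We then show that the density of this field is a Gaussian density modified by a force of order $1/s_x$ that pushes each coordinate upward. Equation \eqref{eq:scaling} describes the equilibrium of such a force. Correlation inequalities turn this observation into two-sided bounds.

Inequalities and reciprocals of vectors are taken coordinatewise. In this section the constants in $O(\cdot)$ are absolute.

\subsection{The Scaling Equation}

For an edge $f$ and a node $x$, put
\[
\rho_f=e^{-\beta\lambda_f},\qquad J_f=\frac{\rho_f}{1-\rho_f^2},\qquad \kappa_x=1+\sum_{f\ni x}\rho_fJ_f .
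\]
Let $L$ be the symmetric matrix with $L(x,x)=\kappa_x$, with $L(x,y)=-J_f$ for each edge $f=\{x,y\}$, and with zeros elsewhere. Then $L=G^{-1}$. Indeed, $(LG)(x,x)=1$, and if $f$ is the first edge on the path from $x$ to $y\neq x$, then $(LG)(x,y)=G(x,y)(1+\rho_fJ_f-J_f/\rho_f)=0$. Moreover $L$ is positive definite, since
\[
s^{\top}Ls=s_R^2+\sum_{f=\{x,y\},\ y\text{ child of }x}\frac{(s_y-\rho_fs_x)^2}{1-\rho_f^2}.
\]
Equation \eqref{eq:scaling} says that $Lm=1/m$.

\paragraph{Lemma 1:} \emph{Equation \eqref{eq:scaling} has a unique positive solution, and $m\ge1$. Let $a$ be a positive vector, $\gamma>0$ and $K\ge1$.}
\begin{enumerate}
\item \emph{If $La\ge\gamma/a$, then $a\ge\sqrt\gamma\,m$. If $La\le\gamma/a$, then $a\le\sqrt\gamma\,m$.}
\item \emph{If $a/K\le G(1/a)\le Ka$, then $K^{-3/2}m\le a\le K^{3/2}m$.}
\end{enumerate}

\paragraph{Proof:} The convex function $\frac12s^\top Ls-\sum_x\ln s_x$ attains its minimum on the open positive orthant, and a minimizer $m$ satisfies $Lm=1/m$. The term $y=x$ in \eqref{eq:scaling} gives $m_x\ge1$.

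(1) Let $t=\min_y a_y/m_y$ be attained at $x$. The vector $a-tm$ is nonnegative and vanishes at $x$. The off-diagonal entries of $L$ are nonpositive, so $(La)_x\le t(Lm)_x=t/m_x$. If $La\geq\gamma/a$, this gives $\gamma/(tm_x)\le t/m_x$, so $t\ge\sqrt\gamma$. The second statement follows in the same way from the maximum ratio. Taking $\gamma=1$ proves uniqueness.

(2) The vector $b=G(1/a)$ satisfies $Lb=1/a$, which lies between $1/(Kb)$ and $K/b$. By (1), $b$ is within a factor $\sqrt K$ of $m$, and $a$ is within a factor $K$ of $b$. \done

\medskip
For the rest of the section, fix $v$, its parent $u$, and the edge $e=\{u,v\}$. Write $A=A_v$, $\rho=\rho_e$, $J=J_e$ and $\tau=1/(1-\rho^2)$, and put
\[
X=\sum_{x\in A}\frac{G(v,x)}{m_x},\qquad Y=\sum_{y\notin A}\frac{G(u,y)}{m_y}.
\]
Every path out of $A$ passes through $e$, so
\begin{equation}\label{eq:XY}
\Phi_v=\rho XY,\qquad m_v=X+\rho Y,\qquad m_u=Y+\rho X .
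\end{equation}

\subsection{From Orders to a Field}

We condition on the last word, $\sigma_n=z$. All our bounds will be independent of $z$, so they also hold without the conditioning. Let $N_f$ be the number of times the route $R\to\sigma_1\to\dots\to\sigma_n$ crosses the edge $f$. Each block of $v$ is entered once through $e$, and is left once unless it ends the sentence. Hence $N:=N_e$ equals $2B_v$ or $2B_v-1$. The conditional partition function and the conditional mean of $N$ are
\begin{equation}\label{eq:Z}
Z=\sum_{\sigma:\,\sigma_n=z}\ \prod_f\rho_f^{N_f},\qquad \E N=\rho\,\frac{\partial\ln Z}{\partial\rho}.
\end{equation}

Let $I_\nu(w)=\sum_{j\ge0}(w/2)^{2j+\nu}/(j!\,(j+\nu)!)$ be the modified Bessel function. Put $\nu(f)=0$ if $f$ is on the path from $R$ to $z$, and $\nu(f)=1$ otherwise. For $f=\{x,y\}$, put $w_f=2J_fs_xs_y$. The next lemma combines the random walk expansion of a Green's function \cite{BFS} with the known form of the density of local times \cite{HKST}; the local time at $x$ is $s_x^2$. We include a full derivation.

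\paragraph{Lemma 2:} \emph{With the integral taken over the positive orthant,}
\begin{equation}\label{eq:integral}
Z=2^{2n-1}\int\frac1{s_z}\prod_x s_x^2\,e^{-\kappa_xs_x^2}\ \prod_fJ_f\,I_{\nu(f)}(w_f)\ ds .
\end{equation}

\paragraph{Proof:} Write $L=\mathsf K-\mathsf J$, where $\mathsf K$ is the diagonal part. Since $T$ is bipartite, $\mathsf K+\mathsf J$ is conjugate to $L$ by a diagonal matrix of signs, so it is also positive definite. The eigenvalues of $\mathsf K^{-1/2}\mathsf J\mathsf K^{-1/2}$ therefore lie in $(-1,1)$, and $G=\sum_{j\geq0}\mathsf K^{-1}(\mathsf J\mathsf K^{-1})^j$. Thus $G(x,y)$ is a sum over walks from $x$ to $y$, with a factor $J_f$ for each step along $f$ and a factor $1/\kappa$ for each visit to a node, endpoints included.

Expand each term $G(R,\sigma_1)G(\sigma_1,\sigma_2)\cdots G(\sigma_{n-1},z)$ of $Z$ in this way, and concatenate the walks. We obtain a walk from $R$ to $z$ with one marked visit to each leaf other than $z$, and each such marked walk arises exactly once. A marked visit carries its factor $1/\kappa$ twice. If $k_x$ is the number of visits to $x$, then
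\begin{equation}\label{eq:walks}
Z=\sum_{\text{walks }R\to z}\ \prod_{\text{steps}}J_f\ \prod_x\kappa_x^{-k_x}\prod_{\text{leaves }x\ne z}\frac{k_x}{\kappa_x}.
\end{equation}
Only walks that visit every node contribute.

Group the walks by the numbers $n_{xy}$ of steps from $x$ to $y$. Consider an edge $f=\{x,y\}$ with $y$ nearer to $z$. The possible values of $(n_{xy},n_{yx})$ are $(j+1,j)$ if $\nu(f)=0$, and $(j+1,j+1)$ if $\nu(f)=1$, where $j\ge0$.

A walk is determined by the list of its successive exits from each node, and the last exit from a node $x\ne z$ must point toward $z$. Conversely, take any lists with these multiplicities and this property, and follow them from $R$. By the balance of entries and exits, the walk can stop only at $z$, after using all entries into $z$. It has then used the last exit of the neighbor of $z$, hence all exits and all entries of that neighbor. By induction on the distance from $z$, it has used every list completely. (This is the classical last-exit argument for counting Eulerian trails.)

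Let $n'_{xy}=n_{xy}-1$ if the step from $x$ to $y$ points toward $z$, and $n'_{xy}=n_{xy}$ otherwise. Then $\sum_yn'_{xy}=k_x-1$ for every $x$, including $z$. The number of walks in the group is therefore $\prod_x\big((k_x-1)!/\prod_yn'_{xy}!\big)$.

Now apply $j!\,\kappa^{-j-1}=\int_0^\infty\ell^je^{-\kappa\ell}d\ell$ at each node, with $j=k_x$ at the leaves other than $z$ and $j=k_x-1$ elsewhere. All terms are nonnegative, so \eqref{eq:walks} becomes
\[
Z=\int\prod_xe^{-\kappa_x\ell_x}\prod_{\text{leaves }x\ne z}\ell_x\ \prod_{f=\{x,y\}}\Bigg(\sum_{j\ge0}\frac{J_f^{\,2j+1+\nu(f)}\,\ell_x^{\,j}\,\ell_y^{\,j+\nu(f)}}{j!\,(j+\nu(f))!}\Bigg)d\ell ,
\]
where $y$ again denotes the endpoint nearer to $z$. Substitute $\ell_x=s_x^2$. The inner sum equals $J_f(s_y/s_x)^{\nu(f)}I_{\nu(f)}(w_f)$, and when $\nu(f)=1$ the node $y$ is the parent of $x$.

It remains to collect the powers of $s_x$, including one from $d\ell_x=2s_x\,ds_x$. The exponent is $1+2-1$ at each node off the path from $R$ to $z$, whether it is a leaf or not. It is $1+1$ at each internal node on the path, and $1$ at $z$. \done

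\subsection{The Force at Each Node}

Let $\mu$ be the probability measure whose density $p$ is proportional to the integrand of \eqref{eq:integral}. Put $\theta_\nu(w)=wI_\nu'(w)/I_\nu(w)-w$, and write $\partial_x$ for $\partial/\partial s_x$. Differentiation gives
\begin{equation}\label{eq:force}
\partial_x\ln p=-2(Ls)_x+\frac{c_x}{s_x},\qquad\text{where}\quad c_x=2-\mathbf 1_{x=z}+\sum_{f\ni x}\theta_{\nu(f)}(w_f).
\end{equation}

\paragraph{Lemma 3:} \emph{On $(0,\infty)$ we have $-\frac23\le\theta_0\le0$ and $-\frac12\le\theta_1\le1$, and the derivatives $\theta_0',\theta_1'$ are bounded. Consequently $\frac16\le c_x\le5$ for all $x$ and all $s$.}

\paragraph{Proof:} By Bessel's equation, $\psi=wI_\nu'/I_\nu$ satisfies $w\psi'=w^2+\nu^2-\psi^2$. Hence
\begin{equation}\label{eq:riccati}
w\theta_\nu'=\nu^2-\theta_\nu^2-w(2\theta_\nu+1).
\end{equation}
The power series shows that $\theta_\nu$ is smooth on $[0,\infty)$, with $\theta_\nu(0)=\nu$ and $\theta_\nu'(0)=-1$. At a point $w>0$ where $\theta_\nu=\nu$, the right side of \eqref{eq:riccati} would be negative, so $\theta_\nu$ never returns to $\nu$. Where $\theta_1=-\frac12$ the right side would be $\frac34$, so $\theta_1$ never descends to $-\frac12$.

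For $\nu=0$ we have $\psi\geq0$ and $w\psi'\le w^2$, so $\psi\le w^2/2$. Then $w\psi'\ge w^2-w^4/4$, so $\psi\ge w^2/2-w^4/16$. Thus $-\theta_0\le w-w^2/2+w^4/16$. This polynomial is increasing for $w\geq0$ and equals $\frac{52}{81}<\frac23$ at $w=\frac43$. At a point $w>\frac43$ where $\theta_0=-\frac23$, the right side of \eqref{eq:riccati} would be $\frac w3-\frac49>0$. So $\theta_0$ never descends to $-\frac23$.

The derivatives are bounded on $[0,1]$ by continuity, and on $[1,\infty)$ by \eqref{eq:riccati}. Finally, a node has at most three edges, at most two of which have $\nu=0$. Hence $c_x\le5$, and $c_x\ge2-\frac23-\frac23-\frac12=\frac16$ for $x\ne z$. Also $c_z\ge1-\frac23$. \done

\medskip
The force is positive even at the internal nodes, which carry no word. This is why they appear in \eqref{eq:scaling}.

\subsection{Crossings in Terms of the Field}

By analogy with $X$ and $Y$, define
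\[
\xi=\sum_{x\in A}G(v,x)(Ls)_x,\qquad \eta=\sum_{y\notin A}G(u,y)(Ls)_y .
\]
Since $s=G(Ls)$, we have $s_v=\xi+\rho\eta$ and $s_u=\eta+\rho\xi$. Equivalently,
\[
\xi=\tau(s_v-\rho s_u),\qquad \eta=\tau(s_u-\rho s_v).
\]

We differentiate \eqref{eq:integral} with respect to $\rho$. This can be done under the integral sign: since $I_\nu(w)\le e^w$, the integrand and its derivative are bounded by a polynomial times $e^{-s^\top Ls}$, locally uniformly in $\rho$. Only $J$, $\kappa_u$ and $\kappa_v$ depend on $\rho$, with $\rho\,\partial_\rho\ln J=(1+\rho^2)\tau$ and $\rho\,\partial_\rho\kappa_u=\rho\,\partial_\rho\kappa_v=2\rho^2\tau^2$. Using $w_e=2\rho\tau s_us_v$ and Lemma~3, we obtain
\begin{align}
\E N&=\E_\mu\Big[(1+\rho^2)\tau\big(1+w_e+\theta_{\nu(e)}(w_e)\big)-2\rho^2\tau^2(s_u^2+s_v^2)\Big]\notag\\
&=2\rho\,\E_\mu[\xi\eta]+O(\tau).\label{eq:N}
\end{align}

The variables $\xi$ and $\eta$ are differences, so estimates of $s_u$ and $s_v$ up to constant factors do not determine them. Integration by parts replaces them with the positive sums
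\[
\tilde\xi=\frac12\sum_{x\in A}G(v,x)\frac{c_x}{s_x},\qquad
\tilde\eta=\frac12\sum_{y\notin A}G(u,y)\frac{c_y}{s_y}.
\]
Let $D=\sum_{x\in A}G(v,x)\partial_x$ and $D'=\sum_{y\notin A}G(u,y)\partial_y$. By \eqref{eq:force}, $D\ln p=2(\tilde\xi-\xi)$ and $D'\ln p=2(\tilde\eta-\eta)$. The density vanishes on the boundary of the orthant and decays like a Gaussian, and $p/(s_xs_y)$ is integrable for $x\ne y$. Therefore $\int D(\eta p)=0$ and $\int D'(\tilde\xi p)=0$, that is,
\[
\E_\mu[\xi\eta]=\E_\mu[\tilde\xi\eta]+\tfrac12\E_\mu[D\eta],\qquad
\E_\mu[\tilde\xi\eta]=\E_\mu[\tilde\xi\tilde\eta]+\tfrac12\E_\mu[D'\tilde\xi].
\]
Here $D\eta=-J$. The function $\tilde\xi$ depends on the coordinates outside $A$ only through the term $\theta_{\nu(e)}(w_e)$ of $c_v$, so $D'\tilde\xi=J\theta_{\nu(e)}'(w_e)$. As $J\le\tau$,
\begin{equation}\label{eq:ibp}
\E_\mu[\xi\eta]=\E_\mu[\tilde\xi\tilde\eta]+O(\tau).
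\end{equation}
By Lemma~3,
\begin{equation}\label{eq:W}
\frac{W}{144}\le\tilde\xi\tilde\eta\le\frac{25\,W}{4},\qquad\text{where}\quad
W=\sum_{x\in A}\sum_{y\notin A}\frac{G(v,x)\,G(u,y)}{s_xs_y}.
\end{equation}

\subsection{Comparison with a Constant Force}

For $c>0$, let $\pi_c$ be the probability measure on the positive orthant with density proportional to $e^{-s^\top Ls}\prod_xs_x^c$. We use three published results.
\begin{itemize}
\item \emph{The FKG inequality} \cite{KR}. If a positive smooth density $p$ on a product of intervals has $\partial_x\partial_y\ln p\ge0$ for all $x\neq y$, then any two coordinatewise increasing functions are nonnegatively correlated under it.
\item \emph{Pr\'ekopa's theorem} \cite{Prekopa}. Marginals of a log-concave function are log-concave.
\item \emph{The Brascamp--Lieb inequality} \cite[Theorem 5.1]{BL}. If $L$ is positive definite and a density is $e^{-s^\top Ls}$ times a log-concave function, then $\operatorname{Var}(b^\top s)\le\frac12b^\top L^{-1}b$ for every vector $b$.
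\end{itemize}
All three apply to $\pi_c$.

\paragraph{Lemma 4:} $\ XY/3\le\E_\mu W\le O(XY+\tau)$.

\paragraph{Proof:} We first estimate the mean vector $a=\E_{\pi_c}s$. Integration by parts gives $2(La)_x=c\,\E_{\pi_c}[1/s_x]$, which is at least $c/a_x$ by Jensen's inequality.

For a bound in the other direction, Pr\'ekopa's theorem shows that $s_x$ has density $t^ce^{-V(t)}$ on $(0,\infty)$, with $V$ smooth and convex. Integration by parts in $t$ gives $\E_{\pi_c}V'(s_x)=c\,\E_{\pi_c}[1/s_x]$ and $\E_{\pi_c}[s_xV'(s_x)]=c+1$. Since $V'$ is nondecreasing, $s_x$ and $V'(s_x)$ are nonnegatively correlated. Hence $a_x\cdot c\,\E_{\pi_c}[1/s_x]\le c+1$. Together with Lemma~1, this proves
\begin{equation}\label{eq:mean}
\frac{c}{2a}\le La\le\frac{c+1}{2a},\qquad \sqrt{\frac c2}\;m\le a\le\sqrt{\frac{c+1}2}\;m .
\end{equation}

By \eqref{eq:force} and Lemma~3, the ratio $d\mu/d\pi_{1/6}$ is increasing in every coordinate, and $d\mu/d\pi_5$ is decreasing. The function $W$ is decreasing. The FKG inequality, extended to these nonnegative functions by truncation, gives
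\[
\E_{\pi_5}W\le\E_\mu W\le\E_{\pi_{1/6}}W .
\]
The function $W$ is also convex. For $c=5$, Jensen's inequality and \eqref{eq:mean} give $\E_{\pi_5}W\ge W(a)\ge W(\sqrt3\,m)=XY/3$.

Now let $c=\frac16$. The density of $\pi_c$ satisfies the first equation of \eqref{eq:force} with every $c_x$ equal to $c$. The derivation of \eqref{eq:ibp} applies to it, now with $D'\tilde\xi=0$, and yields
\[
\frac{c^2}4\,\E_{\pi_c}W=\E_{\pi_c}[\xi\eta]+\frac J2 .
\]
By \eqref{eq:mean} we have $0\le La\le O(1)/m$, so $0\le\E_{\pi_c}\xi\le O(X)$ and $0\le\E_{\pi_c}\eta\le O(Y)$. By the Brascamp--Lieb inequality, each of $\xi$ and $\eta$ has variance at most $\frac12\tau^2(1-2\rho^2+\rho^2)=\tau/2$. Their covariance is thus at most $\tau/2$, and $\E_{\pi_c}[\xi\eta]\le O(XY+\tau)$. \done

\paragraph{Proof of Theorem 1:} (1) Combine \eqref{eq:N}, \eqref{eq:ibp}, \eqref{eq:W} and Lemma~4 with $\Phi_v=\rho XY$. This gives
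\[
\Phi_v/216-O(\tau)\le\E N\le O(\Phi_v+\tau).
\]
Since $N\ge1$ and $\tau\ge1$, there is an absolute constant $C_0$ such that
\begin{equation}\label{eq:final}
\frac{1+\Phi_v}{C_0\tau}\le\E N\le C_0\tau\,(1+\Phi_v).
\end{equation}
As $B_v\le N\le2B_v$, Part (1) follows.

(2) We use the fact that \eqref{eq:final} holds for all edge costs. Let $\delta=\beta\lambda_e/2$. For $|r|\le\delta$, replace $\rho$ by $\rho e^r$ on the edge $e$ alone, and write $\E_r$ for the resulting expectation. The new value of $\tau$ is at most $1/(1-\rho)$. Each entry of $G$ changes by a factor of at most $e^\delta$ in either direction. By Lemma~1(2), applied to the new solution of \eqref{eq:scaling}, each entry of $m$ changes by a factor of at most $e^{3\delta/2}$. Hence $\Phi_v$ changes by a factor of at most $e^{4\delta}$.

So there is $C_1\ge1$, depending only on $\delta$, such that $(1+\Phi_v)/C_1\le\E_rN\le C_1(1+\Phi_v)$ for all $|r|\le\delta$, with the original value of $\Phi_v$. By \eqref{eq:Z}, $\frac{d}{dr}\ln\E e^{rN}=\E_rN$. Integrating,
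\[
\E e^{\delta N}\le e^{\delta C_1(1+\Phi_v)},\qquad \E e^{-\delta N}\le e^{-\delta(1+\Phi_v)/C_1}.
\]
By Markov's inequality, each of the events $N\ge C_1(1+\Phi_v)+2t$ and $N\le(1+\Phi_v)/C_1-2t$ has probability at most $e^{-2\delta t}$. Since $2B_v-1\le N\le2B_v$, Part (2) follows for any $C\geq2C_1$. Averaging over $z$ completes the proof. \done

\section{The Critical Temperatures}\label{sec:thresholds}

We now take unit costs and write $\rho=e^{-\beta}$. All constants in this section depend only on $\beta$, and $\asymp$ denotes equality up to such constant factors. Whether all phrases of a tree stay together turns out to depend on one number,
\[
S(T)=\max_x\sum_ye^{-\beta d(x,y)} .
\]
For a family $\mathcal T$ of syntax trees, such as the derivation trees of a grammar, let $b_j$ be the largest number of nodes within distance $j$ of a node in a tree of $\mathcal T$. The \emph{growth rate} of $\mathcal T$ is $\limsup_{j\to\infty}\frac1j\ln b_j$. It lies in $[0,\ln2]$.

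\paragraph{Theorem 2:} \emph{Consider the distribution \eqref{eq:model} with unit costs and a fixed $\beta>0$.}
\begin{enumerate}
\item \emph{For every syntax tree, $\Omega(S(T))\le\max_v\E B_v\le O(S(T)^2)$. Hence $\E B_v$ is bounded over all phrases of all trees in a family if $\beta$ exceeds the growth rate of the family, and is unbounded if $\beta$ is smaller than the growth rate.}
\item \emph{If $\beta>\ln2$, there is a constant $C$ such that $\Pr[B_v\ge C+t]\le e^{-\beta t}$ for every syntax tree, every $v\neq R$ and every $t\ge0$.}
\item \emph{On complete binary trees, the expected numbers of blocks are as in Table~\ref{tab}.}
\item \emph{The maximum of $\E B_v$ over all phrases of all syntax trees with at most $n$ leaves is $\Theta(\log n)$ for $\beta=\ln2$, is $\Theta(n^{2-2\beta/\ln2})$ for $\frac12\ln2<\beta<\ln2$, and is $\Theta(n)$ for $\beta<\frac12\ln2$.}
\item \emph{If $\beta>\frac12\ln2$, the expected energy is $\Theta(n)$ on every syntax tree. If $\beta\le\frac12\ln2$, it is $\Theta(n\log n)$ on complete binary trees.}
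\end{enumerate}

\paragraph{Proof:} \hfill

(1) Let $M=\max_xm_x$. Since $1\le m\le M$, equation \eqref{eq:scaling} gives $S(T)/M\le M\le S(T)$. By Theorem~1 it suffices to show that $1+\max_v\Phi_v\asymp M^2$. The upper bound holds because \eqref{eq:XY} gives $\Phi_v\le m_um_v\le M^2$.

For the lower bound, choose a node $x$ with $m_x=M$. In \eqref{eq:scaling} for $x$, the term $y=x$ is at most $1$, so one of the at most three branches at $x$ contributes at least $(M-1)/3$. Apply \eqref{eq:XY} to the edge leading into this branch. These identities are symmetric in the two endpoints, so we may suppose that $x=v$. Then $\rho Y\ge(M-1)/3$ and
\[
X=\frac{m_v-\rho m_u}{1-\rho^2}\ge\frac M{1+\rho}\ge\frac M2 .
\]
For this edge, $1+\Phi_v\ge1+M(M-1)/6\ge M^2/12$.

For a family of trees, $\sup_TS(T)$ lies between $\sup_jb_je^{-\beta j}$ and $\sum_jb_je^{-\beta j}$. This proves the second statement.

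\medskip
(2) At most $2^{j+1}$ nodes lie at distance $j$ from a given node. For $\rho<\frac12$ we therefore have $S(T)\le2/(1-2\rho)$. Since $\Phi_v\le S(T)^2$, the claim follows from Theorem~1(2).

\medskip
(3) The first row follows from (2), so let $\rho\ge\frac12$. Give the leaves height $0$ and the root height $H$. By uniqueness and symmetry, $m_x$ depends only on the height $h$ of $x$, and we write it as $m_h$. Put
\[
q=2\rho^2,\qquad Q_h=\sum_{i=h}^Hq^i .
\]
Let $x$ have height $h$, and let $\max(h,j)\le i\le H$. The number of nodes of height $j$ whose lowest common ancestor with $x$ has height $i$ is $2^{i-j}$ or $2^{i-j-1}$, and these nodes are at distance $2i-h-j$ from $x$. Consequently, for any positive vector $a$ that depends only on the height,
\begin{equation}\label{eq:levels}
\big(G(1/a)\big)_h\asymp\rho^{-h}\sum_{j=0}^H\frac{(2\rho)^{-j}\,Q_{\max(h,j)}}{a_j}.
\end{equation}
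We find an approximate solution of \eqref{eq:scaling} and apply Lemma~1(2). Below, $v$ is a node of height $h<H$.

Suppose first that $\rho=\frac12$, so that $Q_h\asymp2^{-h}$. For $a_h=\sqrt{h+1}$, the right side of \eqref{eq:levels} is of order
\[
\sum_{j\le h}\frac1{\sqrt{j+1}}+\sum_{j>h}\frac{2^{h-j}}{\sqrt{j+1}}\asymp a_h .
\]
Hence $m_h\asymp\sqrt{h+1}$, and $X=\sum_{j\le h}1/m_j\asymp\sqrt{h+1}$. The subtree of the sibling of $v$ contributes $\rho X$ to $Y$, so $\rho X\le Y\le m_{h+1}$. Thus $\Phi_v\asymp h+1$, and Theorem~1 gives the second row.

Suppose next that $\rho>\frac12$, so that $q>\frac12$. Since $Q_j\ge q^j$, we have $Q_0/Q_j\le(j+1)\max(1,1/q)^j$, and therefore
\begin{equation}\label{eq:sum}
\sum_{j=0}^H2^{-j}\,\frac{Q_0}{Q_j}=O(1).
\end{equation}
Take $a_h=\rho^{-h}Q_h/\sqrt{Q_0}$. The right side of \eqref{eq:levels}, divided by $a_h$, equals $\sum_j2^{-j}Q_0/Q_{\min(h,j)}$. This is at least $1$, and it is $O(1)$ by \eqref{eq:sum}, because $Q_{\min(h,j)}\ge Q_j$. Hence $m_h\asymp a_h$. Using \eqref{eq:sum} again,
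\[
X=\sum_{j\le h}\frac{(2\rho)^{h-j}}{m_j}\asymp\frac{(2\rho)^h}{\sqrt{Q_0}}\sum_{j\le h}2^{-j}\frac{Q_0}{Q_j}\asymp\frac{(2\rho)^h}{\sqrt{Q_0}} .
\]
We have $Y\le m_{h+1}$, while the leaves outside $A_v$ alone contribute
\[
\frac1{m_0}\sum_{i=h+1}^H2^{i-1}\rho^{2i-h-1}=\frac{\rho^{-h-1}Q_{h+1}}{2m_0}\asymp a_{h+1}
\]
to $Y$. So $Y\asymp a_{h+1}$, and
\begin{equation}\label{eq:complete}
\Phi_v\asymp2^h\,Q_{h+1}/Q_0 .
\end{equation}
This is of order $(2q)^h=2^{h(2-2\beta/\ln2)}$ if $q<1$, of order $2^h(H-h)/H$ if $q=1$, and of order $2^h$ if $q>1$. Each of these expressions is at least $1$, so Theorem~1 gives the last three rows.

\medskip
(4) The lower bounds follow from (3), with $H=\lfloor\log_2n\rfloor$ and $h=H-1$. The upper bound $n$ is trivial. For the other two, a tree with at most $n$ leaves has fewer than $2n$ nodes, so
\[
S(T)\le\sum_{j\le\log_2n}2(2\rho)^j+2n\rho^{\log_2n}.
\]
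For $\rho>\frac12$ this is $O(n^{1-\beta/\ln2})$, and (1) gives the stated bound.

For $\rho=\frac12$ we get $S(T)=O(\log n)$, and we need to avoid the square in (1). Let $g_x=\sum_yG(x,y)$, so that $(Lg)_x=1$, and let $a=\sqrt g$. Note that $\kappa_x-\deg(x)J=1-\deg(x)\rho/(1+\rho)\ge0$. From $2\sqrt{g_xg_y}\le g_x+g_y$ we obtain
\[
2a_x(La)_x\ge\big(\kappa_x-\deg(x)J\big)g_x+(Lg)_x\ge1 .
\]
Lemma~1(1) gives $m_x^2\le2g_x$. Hence $\Phi_v\le M^2\le2S(T)=O(\log n)$.

\medskip
(5) The energy is $\sum_fN_f$, which lies between $\sum_vB_v$ and $2\sum_vB_v$. In particular it is at least $n$. On the complete tree with $q\ge1$, equation \eqref{eq:complete} shows that its expectation is of order $n\sum_{h<H}Q_{h+1}/Q_0\asymp nH$.

It remains to prove the upper bound for $\beta>\frac12\ln2$. Fix $\beta'$ with $\frac12\ln2<\beta'<\beta$, and put $\rho'=e^{-\beta'}$ and $q'=2\rho'^2<1$. Suppose that the route of an order makes $i$ steps toward the root and $j$ steps away from it. Then $j-i$ is the depth of the last word, so $0\le j-i\le n$ and
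\[
\rho'^{\,i+j}=q'^{\,i}\,2^{-j}\,(2\rho')^{j-i}\le2^n\,q'^{\,i}\,2^{-j}.
\]
Give each upward step the weight $q'$ and each downward step the weight $\frac12$. The downward paths from any node to the leaves below it have total weight $1$. Hence the paths from any node to all leaves have total weight at most $1/(1-q')$. Writing $\mathcal Z(\beta)=\sum_\sigma e^{-\beta E(\sigma)}$, we conclude that $\mathcal Z(\beta')\le(2/(1-q'))^n$.

A depth-first order crosses each edge at most twice, so $\mathcal Z(\beta)\ge e^{-4\beta n}$. By Jensen's inequality,
\[
(\beta-\beta')\,\E[E(\sigma)]\le\ln\E\,e^{(\beta-\beta')E(\sigma)}=\ln\frac{\mathcal Z(\beta')}{\mathcal Z(\beta)}=O(n).
\]
This proves (5) and the theorem. \done

\section{Discussion}

With unit relay costs, the same energy that favors SVO and SOV on three words keeps the phrases of arbitrarily long sentences together, provided that $\beta>\ln2$. No rule against discontinuous phrases is needed. The intermediate phase shows that low effort per word is not sufficient for this. For $\frac12\ln2<\beta<\ln2$, a typical order of a complete tree costs only a constant times the optimum, yet its large phrases are cut into polynomially many blocks.

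The three-word frequencies give a rough indication of the relevant phase. The subject-first orders have total probability $1/(1+e^{-\beta}+e^{-2\beta})$, which matches the $87\%$ reported in \cite{TP} at $\beta\approx2$. This is well above $\ln2$. The calibration is only suggestive, since unit costs rank VOS and OVS above VSO, contrary to the data. Theorem~2(1) also suggests a test that needs no fitted value of $\beta$: heavy fragmentation should be associated with regions where the tree branches densely, and not with long chains of embedding.

The cohesion we prove is statistical. Every order has positive probability, so the number of blocks has an exponential tail and no absolute bound. For $\beta>\ln2$, a union bound shows that the worst phrase of a sentence has $O(\log n)$ blocks with high probability. The constants in Theorem~1 are too large for numerical predictions on short sentences. We have also treated one binary tree at a time, whereas a language reuses its ordering rules across sentences, and the relay cost itself remains a hypothesis about the brain. A natural next question is whether the two critical points persist when the Boltzmann distribution is placed on ordering rules shared by all the trees of a grammar.

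\end{document}
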